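# On the saturation of kernel methods on bounded domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a kernel whose reproducing kernel Hilbert space is the Sobolev space $H^s(\Omega)$. The theory of source conditions suggests that ridge regression adapts to any smoothness up to $2s$, and early-stopped gradient descent to any smoothness at all. This is what happens on a torus or a sphere. We determine what happens on a bounded Lipschitz domain of $\mathbb R^d$, for a class of kernels containing the Matérn kernels of real order $s\geqslant 1$ and the neural tangent kernels of deep ReLU networks. We prove that source conditions coincide with Sobolev smoothness if and only if this smoothness is less than $s+1/2$. For every smooth target outside a closed proper subspace, the best spectral algorithm converges at the exact rate $n^{-(2s+1)/(2s+1+d)}$. We also compute the worst-case risk over every Sobolev ball of order at least $s$, and find a logarithmic factor at the threshold. The slow rate already occurs for constant targets with a Matérn kernel and, when $d\geqslant2$, for linear targets with a neural tangent kernel.

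**Keywords:** kernel methods, spectral algorithms, source conditions, saturation, Sobolev spaces, neural tangent kernel

## 1. Introduction

**Kernel methods and smoothness.** Suppose that we observe $n$ independent copies of a pair $(X,Y)$, where $X$ takes values in a bounded domain $\Omega\subset\mathbb R^d$ and $Y=f^\star(X)+\varepsilon$. Many of the kernels used to estimate $f^\star$ have a Sobolev space $H^s(\Omega)$ as their reproducing kernel Hilbert space (RKHS). Examples are the Matérn kernels, the Laplace kernel, and the neural tangent kernels (NTKs) of ReLU networks. The order $s$ is fixed by the kernel, whereas the smoothness $\beta$ of $f^\star$ is unknown. One therefore hopes that tuning the regularization is enough to reach the minimax rate $n^{-2\beta/(2\beta+d)}$. For $\beta\leqslant s$, this is well understood (Fischer and Steinwart, 2020; Zhang et al., 2024). This article deals with the case $\beta>s$.

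**Source conditions and saturation.** Learning theory measures the regularity of $f^\star$ through the integral operator $L_K$ of the kernel. If $f^\star$ lies in the range $\mathcal H^\theta$ of $L_K^{\theta/2}$, then the rate $n^{-2\theta s/(2\theta s+d)}$ can be attained. Ridge regression attains it for $\theta\leqslant2$ and then saturates, whereas gradient descent attains it for all $\theta\geqslant1$.

These results apply to smooth functions only insofar as $\mathcal H^\theta=H^{\theta s}$. This identity holds for $\theta\leqslant1$. It also holds for all $\theta$ with invariant kernels and uniform designs on a torus or a sphere. When the domain has a boundary and $\theta>1$, the space $\mathcal H^\theta$ may involve boundary conditions, which are in general nonlocal and not explicit. To the best of our knowledge, the following question has remained open, even for the Laplace kernel on a square: *up to which smoothness are kernel methods optimal, and how fast do they learn a smooth function?*

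**Contributions.** We answer this question on every bounded Lipschitz domain. In Section 4, we prove that $\mathcal H^\theta=H^{\theta s}(\Omega)$ if and only if $\theta s<s+1/2$, and we identify the obstruction with a bilinear form. In Section 5, we show that the best worst-case risk of a spectral algorithm over a ball of $H^\beta(\Omega)$ is of order

$$
\begin{cases}
n^{-2\beta/(2\beta+d)} & \text{if } s\leqslant\beta<s+1/2,\\
n^{-(2s+1)/(2s+1+d)}(\log n)^{d/(2s+1+d)} & \text{if } \beta=s+1/2,\\
n^{-(2s+1)/(2s+1+d)} & \text{if } \beta>s+1/2.
\end{cases}
\tag{1}
$$

The last rate is also the exact rate for each fixed smooth target outside a closed proper subspace. On such targets, gradient descent saturates at the same point as ridge regression. In Section 6, we apply these results to Matérn kernels and NTKs, and give explicit targets. The proofs are in the appendices.

## 2. Related works

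**Spectral algorithms.** Optimal rates under source conditions are due to Caponnetto and De Vito (2007) for ridge regression. Bauer et al. (2007) and Blanchard and Mücke (2018) treat general filters. Li et al. (2023) prove that ridge regression saturates at $\theta=2$, and Li et al. (2024) show that wide networks with early stopping are optimal over the spaces $\mathcal H^\theta$ of their NTK. These works take the source condition as an assumption. Tuo et al. (2020) obtain improved rates for Matérn kernels when $f^\star$ is in the range of $L_K$.

**Boundary effects.** The closest statistical result is due to Rice and Rosenblatt (1983). They show that the bias of a univariate smoothing spline is dominated by the endpoints, unless $f^\star$ satisfies the natural boundary conditions. Their rate $n^{-5/6}$ for cubic splines agrees with (1). Cox (1984) and Utreras (1988) study multivariate splines on smooth domains. These analyses concern the ridge filter with a differential penalty of integer order, for which the boundary conditions are explicit.

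In noiseless approximation, Johnson (1998, 2001) proves that surface splines gain exactly half an order in $L^2$. Schaback (2018) and Karvonen et al. (2025) relate the superconvergence of kernel interpolation to hidden boundary conditions; see also Hangelbroek et al. (2026) for approximation beyond the native space.

**Nonlocal boundary value problems.** On $C^\infty$ domains, the threshold $1/2$ is familiar from the Wiener–Hopf theory of pseudodifferential equations (Eskin, 1981; Grubb, 2015). This theory does not cover a cube, and we do not use it. Our upper bound adapts the variational method of Savaré (1998), which Borthagaray and Nochetto (2023) applied to the fractional Laplacian. Our bilinear form is an abstract counterpart of the Pohozaev identities of Ros-Oton and Serra (2014). Its definition involves no boundary trace, which is why Lipschitz regularity is enough.

## 3. The framework

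**Notation.** The set $\Omega\subset\mathbb R^d$ is a bounded Lipschitz domain. We write $\langle\omega\rangle=(1+|\omega|^2)^{1/2}$ and, for $t\in\mathbb R$,

$$\|u\|_t^2=(2\pi)^{-d}\int\langle\omega\rangle^{2t}|\hat u(\omega)|^2d\omega .$$

This is the norm of $H^t(\mathbb R^d)$. For $t\geqslant0$, $H^t(\Omega)$ is the space of restrictions to $\Omega$, with the quotient norm. Its dual is the closure $\widetilde H^{-t}$ of $C_c^\infty(\Omega)$ in $H^{-t}(\mathbb R^d)$, and the pairing $\langle\mu,u\rangle$ extends $\int_\Omega\mu u$. The constants in $\lesssim$ and $\asymp$ never depend on $n$, on the filter, or on the regularization level.

**The model.** The distribution $\mathbb P_X$ of $X$ has a density $p$ on $\Omega$ such that $\kappa^{-1}\leqslant p\leqslant\kappa$, for some $\kappa\geqslant1$. No smoothness is required of $p$. The noise $\varepsilon\sim\mathcal N(0,\sigma^2)$, with $\sigma>0$, is independent of $X$.

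**The kernel.** Let $K$ be a continuous positive semi-definite kernel on $\bar\Omega$, and set $Kv(x)=\int_\Omega K(x,y)v(y)dy$.

**Assumption 3.1 (Kernel of order $s$).** *There is a real number $s>d/2$, with $s\geqslant1$, such that:*

- *(i) the RKHS $\mathcal H$ of $K$ is $H^s(\Omega)$, with an equivalent norm;*
- *(ii) for each $V\in C_c^\infty(\mathbb R^d,\mathbb R^d)$, there is a constant $C_V$ such that*

$$\forall v\in C_c^\infty(\Omega),\quad |\langle\operatorname{div}(vV),Kv\rangle|\leqslant C_V\|v\|_{-s}^2 .$$

This assumption is in force in Sections 4 and 5, and is verified for our examples in Section 6. Condition (ii) says that transporting $v$ along a smooth flow for a time $h$ multiplies its energy $\langle v,Kv\rangle$ by $1+O(h)$. The requirement $s\geqslant1$ is automatic when $d\geqslant2$.

**Power spaces.** The operator $L_Kv=K(pv)$ has eigenvalues $a_1\geqslant a_2\geqslant\dots>0$, and its eigenfunctions $\varphi_j$ form an orthonormal basis of $L^2(\mathbb P_X)$. For $\theta\geqslant0$, the power space $\mathcal H^\theta$ consists of the functions $f=\sum_jf_j\varphi_j$ such that

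$$\|f\|_{\mathcal H^\theta}^2=\sum_ja_j^{-\theta}f_j^2<\infty .$$

In particular, $\mathcal H^1=\mathcal H$. We denote by $T$ the restriction of $L_K$ to $\mathcal H$, so that $\langle u,Tu\rangle_{\mathcal H}=\|u\|_{L^2(\mathbb P_X)}^2$.

**The estimators.** Let $\mathbb Y=(Y_1,\dots,Y_n)^\top$ and $\mathbb K=(K(X_i,X_j))_{i,j}$. By (i), the matrix $\mathbb K$ is almost surely invertible.

**Definition 3.2 (Spectral algorithm).** *A filter is a nondecreasing function $\rho:[0,\infty)\to[0,1]$ with $\rho(0)=0$. The associated estimator and its risk are*

$$\hat f_\rho(x)=(K(x,X_1),\dots,K(x,X_n))\,\mathbb K^{-1}\rho(\mathbb K/n)\,\mathbb Y,\qquad \mathscr R_n(\rho,f^\star)=\mathbb E\int_\Omega|\hat f_\rho-f^\star|^2d\mathbb P_X .$$

*The filter is standard at level $\lambda>0$ if $\rho(a)\leqslant 2a/(a+\lambda)$ and $1-\rho(a)\leqslant2\lambda/(a+\lambda)$ for all $a$.*

The following filters are standard at level $\lambda$:

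- ridge regression, $\rho(a)=a/(a+\lambda)$;
- principal component regression, $\rho(a)=\mathbf 1_{a>\lambda}$;
- gradient flow, $\rho(a)=1-e^{-a/\lambda}$;
- $k$ gradient steps of size $\eta\leqslant1/\sup_xK(x,x)$, for which $\rho(a)=1-(1-\eta a)_+^k$ and $\lambda=1/(\eta k)$.

## 4. Source conditions as boundary conditions

### Half a derivative is always gained

By Assumption 3.1(i), $K$ extends to an isomorphism from $\widetilde H^{-s}$ onto $\mathcal H$, characterized by $\langle K\mu,u\rangle_{\mathcal H}=\langle\mu,u\rangle$. We call $\mu_f=K^{-1}f$ the *charge* of $f$. It is a distribution supported in $\bar\Omega$. Set $\gamma=1/(2s)$ and, for $f\in\mathcal H$ and $\lambda>0$,

$$J_f(\lambda)=\lambda\,\langle f,(T+\lambda)^{-1}f\rangle_{\mathcal H}.$$

The quantity $\lambda J_f(\lambda)$ will play the role of the squared bias at level $\lambda$. Both $J_f$ and the source conditions can be expressed in terms of the charge, without reference to the design.

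**Lemma 4.1 (Source conditions and charges).** *Let $f\in\mathcal H$ and $0\leqslant t\leqslant s$. Then $f\in\mathcal H^{1+t/s}$ if and only if $\mu_f\in\widetilde H^{t-s}$, and the two norms are equivalent. Moreover, uniformly in $f$ and $\lambda$,*

$$J_f(\lambda)\asymp\inf_{v\in L^2(\Omega)}\big(\|\mu_f-v\|_{-s}^2+\lambda\|v\|_0^2\big).$$

The question is thus how much of the smoothness of $f$ is inherited by $\mu_f$.

**Proposition 4.2 (Upper bound).** *For all $f\in H^{s+1}(\Omega)$ and $h>0$,*

$$J_f(h^{2s})\lesssim h\,\|f\|_{H^s(\Omega)}\|f\|_{H^{s+1}(\Omega)}. \tag{2}$$

*Moreover, for each $t\geqslant0$, all $f\in H^{s+t}(\Omega)$, and all $0<h\leqslant1$,*

$$
J_f(h^{2s})\lesssim\|f\|_{H^{s+t}(\Omega)}^2\times
\begin{cases}
h^{2t}&\text{if } t<1/2,\\
h\log(e/h)&\text{if } t=1/2,\\
h&\text{if } t>1/2.
\end{cases}
\tag{3}
$$

### The boundary form

Let $D=V\cdot\nabla+q$ be a first-order operator whose coefficients are smooth on a neighborhood of $\bar\Omega$. Its transpose is $D^\top v=-\operatorname{div}(vV)+qv$. For $v,w\in C_c^\infty(\Omega)$, set

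$$R_D(v,w)=\langle D^\top v,Kw\rangle+\langle D^\top w,Kv\rangle .$$

This is the symmetric form with kernel $(D_x+D_y)K(x,y)$. By Assumption 3.1 and polarization, it extends to a bounded form on $\widetilde H^{-s}$.

**Definition 4.3 (Boundary form).** *For $f,g\in H^{s+1}(\Omega)$, let*

$$B_D(f,g)=\langle f,Dg\rangle_{\mathcal H}+\langle Df,g\rangle_{\mathcal H}-R_D(\mu_f,\mu_g).$$

*We say that $f$ is compatible if $B_{\partial_j}(f,\cdot)=0$ for all $1\leqslant j\leqslant d$, and incompatible otherwise.*

For a stationary kernel, $R_{\partial_j}=0$. The form $B_{\partial_j}$ then measures the failure of integration by parts in $\mathcal H$, and it would vanish on a torus.

**Example 4.4 (Laplace kernel on an interval).** Let $\Omega=(0,1)$ and $K(x,y)=e^{-|x-y|}/2$. Then $s=1$ and $\|f\|_{\mathcal H}^2=\int_0^1(f^2+f'^2)+f(0)^2+f(1)^2$. A direct computation gives

$$B_{d/dx}(f,g)=(f+f')(1)\,(g+g')(1)-(f-f')(0)\,(g-g')(0).$$

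Here, compatibility amounts to two Robin conditions.

In general, no such formula is available, but $B_D$ still determines the behavior of $J_f$.

**Theorem 4.5 (Dichotomy).** *Let $f\in H^{s+1}(\Omega)$.*

- *(i) If $f$ is compatible, then $f\in\mathcal H^{1+1/s}$, and $B_D(f,\cdot)=0$ for every $D$.*
- *(ii) If $f$ is incompatible, then $J_f(\lambda)\asymp\lambda^{1/(2s)}$ for $0<\lambda\leqslant1$, with constants depending on $f$. Moreover, $f\notin\mathcal H^{1+1/(2s)}$.*

*The compatible functions form a closed subspace of $H^{s+1}(\Omega)$, which does not contain $x\mapsto e^{\alpha x_1}$ when $\alpha$ is large enough.*

It follows that the incompatible functions are open and dense in $H^\beta(\Omega)$ for every $\beta\geqslant s+1$. The upper bound (2) is attained by each of them, at every scale. We can now compare the two notions of regularity.

**Theorem 4.6 (Power spaces and Sobolev spaces).** *If $0\leqslant\theta<1+1/(2s)$, then $\mathcal H^\theta=H^{\theta s}(\Omega)$, with equivalent norms. If $\theta\geqslant1+1/(2s)$, then $\mathcal H^\theta$ does not even contain $C^\infty(\bar\Omega)$.*

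**Remark 4.7 (The bias on the boundary).** Suppose that $K$ is stationary and $X$ is uniform. For $f\in H^{s+1}(\Omega)$, let $f_\lambda=(T+\lambda)^{-1}Tf$ be the population ridge solution, and let $r_\lambda=f-f_\lambda$. The charge of $f_\lambda$ is $r_\lambda/(\lambda|\Omega|)$. Since $f_\lambda\in\mathcal H^2$, Lemma B.2 gives $B_{\partial_j}(f_\lambda,f_\lambda)=0$, that is, $\int_\Omega r_\lambda\,\partial_jf_\lambda=0$. Denoting by $\mathbf n$ the outer normal, we obtain

$$\frac1{\lambda|\Omega|}\int_{\partial\Omega}\mathbf n_j\,r_\lambda^2=2\langle f_\lambda,\partial_jf\rangle_{\mathcal H}\xrightarrow[\lambda\to0]{}B_{\partial_j}(f,f).$$

So, whenever $B_{\partial_j}(f,f)\neq0$, the bias is at least of order $\lambda^{1/2}$ somewhere on $\partial\Omega$.

## 5. Convergence rates

We start with a fixed target. In the next theorem, the filter may be chosen with full knowledge of $n$ and $f^\star$.

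**Theorem 5.1 (Saturation of spectral algorithms).** *Let $f^\star\in H^{s+1}(\Omega)$ be incompatible. Then, for $n$ large enough and with constants depending on $f^\star$,*

$$\inf_\rho\mathscr R_n(\rho,f^\star)\asymp n^{-(2s+1)/(2s+1+d)} .$$

*This rate is attained by any standard filter at level $\lambda=n^{-2s/(2s+1+d)}$. In addition,*

$$\mathbb E\Big(\inf_\rho\frac1n\sum_{i=1}^n|\hat f_\rho(X_i)-f^\star(X_i)|^2\Big)\gtrsim n^{-(2s+1)/(2s+1+d)} .$$

Since $2s+1<4s$, this rate is slower than the usual saturation rate $n^{-4s/(4s+d)}$ of ridge regression. The usual remedy, a filter of higher qualification, does not improve it. In the second statement, the infimum is inside the expectation. For the in-sample loss, the lower bound therefore covers cross-validation and every other data-driven choice of the filter.

We now turn to the worst case over a Sobolev ball.

**Theorem 5.2 (Rates over Sobolev balls).** *For each $\beta\geqslant s$ and $n$ large enough, the quantity*

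$$\inf_\rho\ \sup_{\|f^\star\|_{H^\beta(\Omega)}\leqslant1}\mathscr R_n(\rho,f^\star)$$

*is bounded above and below by constant multiples of (1). The upper bound is attained by any standard filter at a suitable level. In particular, for $\beta\geqslant s$, spectral algorithms are minimax optimal over $H^\beta(\Omega)$ if and only if $\beta<s+1/2$.*

## 6. Application: Matérn and neural tangent kernels

**Proposition 6.1 (Stationary kernels).** *Let $s>d/2$, $s\geqslant1$, and $K(x,y)=(2\pi)^{-d}\int m(\omega)e^{i\omega\cdot(x-y)}d\omega$. Suppose that $m$ is even and $C^1$, with $m(\omega)\asymp\langle\omega\rangle^{-2s}$ and $|\nabla m(\omega)|\lesssim\langle\omega\rangle^{-2s-1}$. Then Assumption 3.1 holds. Moreover, the following functions are incompatible:*

- *(i) $x\mapsto e^{w\cdot x}$, for every $w\in\mathbb R^d$, including $w=0$;*
- *(ii) every nonzero $f\in H^{s+1}(\Omega)$ such that $e\cdot\nabla f=0$ for some unit vector $e$.*

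This covers the Matérn kernels with any fixed length-scale, for which $s=\nu+d/2$, and in particular the Laplace kernel. By (ii), Theorem 5.1 applies to every nonzero smooth target that ignores one of the features.

Next, consider a fully connected ReLU network with $L\geqslant2$ hidden layers and input $\tilde x=(x,1)$. Let

$$k_0(u)=1-\frac{\arccos u}{\pi},\qquad k_1(u)=u\,k_0(u)+\frac{\sqrt{1-u^2}}{\pi}.$$

Starting from $\Sigma_0(u)=\Theta_0(u)=u$, define

$$\Sigma_\ell=k_1\circ\Sigma_{\ell-1},\qquad\Theta_\ell=\Theta_{\ell-1}\cdot(k_0\circ\Sigma_{\ell-1})+\Sigma_\ell .$$

The NTK of the network (Jacot et al., 2018) is $K(x,y)=|\tilde x|\,|\tilde y|\,\Theta_L(\cos\vartheta(x,y))$, where $\vartheta(x,y)$ is the angle between $\tilde x$ and $\tilde y$.

**Proposition 6.2 (Neural tangent kernels).** *This kernel satisfies Assumption 3.1 with $s=(d+1)/2$. If $d\geqslant2$, then every nonzero linear function $x\mapsto w\cdot x$ is incompatible.*

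Thus, in the kernel regime, an optimally stopped deep network learns a linear function on a cube at the exact rate $n^{-(d+2)/(2d+2)}$. The exponent tends to $1/2$ as $d$ grows. By contrast, linear functions are eigenfunctions of the NTK for the uniform distribution on the whole sphere, where they are learned at the rate $n^{-1}$ up to a logarithm.

## 7. Conclusion

On a bounded domain, spectral algorithms built on a kernel of order $s$ adapt to half a derivative beyond the RKHS, and no more. The obstruction is a bilinear form that vanishes only on a closed proper subspace of targets. Source conditions with $\theta\geqslant1+1/(2s)$ should therefore be read as boundary conditions as much as smoothness conditions.

Our results concern a fixed kernel and monotone filters. They do not cover a length-scale that varies with $n$, and the lower bound for label-dependent filters is proved only for the in-sample loss. It would also be interesting to find the successive saturation levels of the compatible targets.

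## Appendix A. Some facts from functional analysis

We use the following classical facts on a bounded Lipschitz domain.

**(F1) Extension.** There is a linear extension operator $E$ that is bounded from $H^t(\Omega)$ to $H^t(\mathbb R^d)$ for all $t\geqslant0$ (Stein, 1970, Chapter VI, and interpolation). A function belongs to $H^{t+1}(\Omega)$ if and only if it belongs to $H^t(\Omega)$ together with its first derivatives, and the corresponding norms are equivalent (McLean, 2000, Chapter 3).

**(F2) Duality.** For $t\geqslant0$, the spaces $H^t(\Omega)$ and $\widetilde H^{-t}$ are dual to each other. Moreover, $\widetilde H^{-t}$ is the set of all elements of $H^{-t}(\mathbb R^d)$ supported in $\bar\Omega$ (McLean, 2000, Theorems 3.14 and 3.29).

**(F3) Interpolation.** The spaces $H^t(\Omega)$ form an interpolation scale (McLean, 2000, Appendix B), and so do the weighted $\ell^2$ spaces $\mathcal H^\theta$. Hence $\mathcal H^\theta=H^{\theta s}(\Omega)$ for $0\leqslant\theta\leqslant1$ (see also Steinwart and Scovel, 2012).

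**(F4) Changes of variables.** Multiplication by a smooth function with bounded derivatives of all orders is bounded on $H^t(\mathbb R^d)$. So is composition with a diffeomorphism that is a translation outside a compact set. The bounds are uniform over smooth families with a compact parameter set and a common compact set (McLean, 2000, Chapter 3).

**(F5) Eigenvalues and evaluations.** The singular values of the embedding $H^s(\Omega)\hookrightarrow L^2(\Omega)$ are of order $j^{-s/d}$ (Triebel, 2006). The design density is handled by a Courant–Fischer comparison, as in Doumèche (2025, Chapter 3). This gives $a_j\asymp j^{-2s/d}$, so the effective dimension satisfies

$$\mathscr N(\lambda)=\operatorname{tr}\big(T(T+\lambda)^{-1}\big)\lesssim\lambda^{-d\gamma}.$$

By (F1) and the Gagliardo–Nirenberg inequality, $\|u\|_\infty\lesssim\|u\|_{L^2(\Omega)}^{1-d\gamma}\|u\|_{H^s(\Omega)}^{d\gamma}$. Young's inequality then gives $\|u\|_\infty^2\lesssim\lambda^{-d\gamma}\langle u,(T+\lambda)u\rangle_{\mathcal H}$, that is,

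$$\sup_{x\in\Omega}\|(T+\lambda)^{-1/2}K(\cdot,x)\|_{\mathcal H}^2\lesssim\lambda^{-d\gamma}. \tag{4}$$

## Appendix B. Proofs of Section 4

For $f=\sum_jf_j\varphi_j\in\mathcal H$, we write $f_{\leqslant\lambda}=\sum_{a_j\leqslant\lambda}f_j\varphi_j$ and $f_{>\lambda}=f-f_{\leqslant\lambda}$. Let $\nu_f=\sum_ja_j^{-1}f_j^2\,\delta_{a_j}$ be the spectral measure of $f$. Then

$$J_f(\lambda)=\int\frac{\lambda}{a+\lambda}\,d\nu_f(a),\qquad\|f_{\leqslant\lambda}\|_{\mathcal H}^2=\nu_f([0,\lambda])\leqslant2J_f(\lambda). \tag{5}$$

### Proof of Lemma 4.1

Expanding in the basis $(\varphi_j)$ and using (F3), we have

$$\|f\|_{\mathcal H^{1+t/s}}=\sup_{u\in\mathcal H\setminus\{0\}}\frac{\langle f,u\rangle_{\mathcal H}}{\|u\|_{\mathcal H^{1-t/s}}}\asymp\sup_{u\in\mathcal H\setminus\{0\}}\frac{\langle\mu_f,u\rangle}{\|u\|_{H^{s-t}(\Omega)}},$$

where all terms may be infinite. Since $\mathcal H$ is dense in $H^{s-t}(\Omega)$, the first claim follows from (F2). Next, minimizing coordinate by coordinate gives

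$$J_f(\lambda)=\min_{w\in L^2(\mathbb P_X)}\big(\|f-L_Kw\|_{\mathcal H}^2+\lambda\|w\|_{L^2(\mathbb P_X)}^2\big).$$

The second claim follows by setting $v=pw$. ∎

### An inward flow

Let $\bar{\mathbb B}$ be the closed unit ball of $\mathbb R^d$.

**Lemma B.1 (Inward flow).** *There exist $V\in C_c^\infty(\mathbb R^d,\mathbb R^d)$ and $h_0\in(0,1]$ such that the flow $\Phi_h$ of $V$ satisfies $\Phi_h(\bar\Omega)+h\bar{\mathbb B}\subset\Omega$ for $0<h\leqslant h_0$.*

*Proof.* Locally, $\Omega$ is the epigraph of a Lipschitz function. We can therefore cover $\partial\Omega$ by finitely many open balls $U_k$, and find unit vectors $e_k$ and constants $c,t_0>0$, with the following property: $x+t(e_k+c\bar{\mathbb B})\subset\Omega$ whenever $0<t\leqslant t_0$ and $x\in\bar\Omega$ lies in the ball concentric with $U_k$ and of double radius.

Take nonnegative functions $\chi_k\in C_c^\infty(U_k)$ whose sum is $1$ near $\partial\Omega$, and let $V=\sum_k\chi_ke_k$. Let $x\in\bar\Omega$ be a point where this sum is $1$. Add the sets $h\chi_k(x)(e_k+c\bar{\mathbb B})$ to $\{x\}$, one after the other. For $h$ small, uniformly in $x$, the property above applies at each step where $\chi_k(x)>0$. Hence $x+hV(x)+ch\bar{\mathbb B}\subset\Omega$.

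The other points of $\bar\Omega$ are bounded away from $\partial\Omega$, so the same inclusion holds for them when $h$ is small. Since $\Phi_h(x)=x+hV(x)+O(h^2)$, we obtain $\Phi_h(\bar\Omega)+(c/2)h\bar{\mathbb B}\subset\Omega$ for small $h$. It remains to replace $V$ by $2V/c$. ∎

### Proof of Proposition 4.2

Let $f\in H^{s+1}(\Omega)$, $\mu=\mu_f$, and $M=\|f\|_{H^s(\Omega)}\|f\|_{H^{s+1}(\Omega)}$. Since $J_f\leqslant\|f\|_{\mathcal H}^2\lesssim M$, it is enough to prove (2) for $h\leqslant h_0$. We equip $\widetilde H^{-s}$ with the equivalent norm $\|v\|_*^2=\langle v,Kv\rangle$.

**Step 1: Flows are almost isometries.** Let $v\in C_c^\infty(\Omega)$, and let $v_t$ be its push-forward by the flow of a smooth vector field $W$. Then $\partial_tv_t=-\operatorname{div}(v_tW)$. As long as $v_t$ is supported in $\Omega$, Assumption 3.1(ii) gives

$$\frac d{dt}\|v_t\|_*^2=-2\langle\operatorname{div}(v_tW),Kv_t\rangle\leqslant C\|v_t\|_*^2 .$$

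We apply this for a time $h$ with the field $V$ of Lemma B.1, and then for a time $h$ with a constant field $z\in\bar{\mathbb B}$. The support stays in $\Omega$ by Lemma B.1, and $C$ is uniform in $z$ by linearity.

Let $\Psi_{h,z}=\Phi_h+hz$, and define $\mu_{h,z}$ by $\langle\mu_{h,z},u\rangle=\langle\mu,u\circ\Psi_{h,z}\rangle$. By Grönwall's lemma, (F4), and the density of $C_c^\infty(\Omega)$ in $\widetilde H^{-s}$, we have $\mu_{h,z}\in\widetilde H^{-s}$ and

$$\|\mu_{h,z}\|_*^2\leqslant(1+Ch)\|\mu\|_*^2 .$$

**Step 2: Moving the charge inward.** Let $F=Ef$. By (F4),

$$\|F\circ\Psi_{h,z}-F\|_s\leqslant\int_0^h\big\|(\nabla F\circ\Psi_{t,z})\cdot(V\circ\Phi_t+z)\big\|_s\,dt\lesssim h\|f\|_{H^{s+1}(\Omega)} .$$

Expanding the square and using $K\mu=f$, we deduce that

$$\|\mu_{h,z}-\mu\|_*^2=\|\mu_{h,z}\|_*^2-\|\mu\|_*^2-2\langle\mu,F\circ\Psi_{h,z}-F\rangle\lesssim hM. \tag{6}$$

**Step 3: Smoothing the charge.** Let $\zeta$ be a smooth probability density supported in $\bar{\mathbb B}$, and let $\zeta_h=h^{-d}\zeta(\cdot/h)$. The function

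$$v=\int\mu_{h,z}\,\zeta(z)\,dz=\mu_{h,0}*\zeta_h$$

belongs to $C_c^\infty(\Omega)$, and $\|v-\mu\|_{-s}^2\lesssim hM$ by (6). We now bound $\|v\|_0$. Convolution with $\zeta_h$ is a contraction of $H^{-s}(\mathbb R^d)$, so

$$\|\mu*\zeta_h-\mu\|_{-s}\leqslant\|\mu-\mu_{h,0}\|_{-s}+\|v-\mu\|_{-s}\lesssim(hM)^{1/2}.$$

This holds for all $h\leqslant h_0$, and $|1-\hat\zeta|\geqslant1/2$ outside a fixed ball. Together with $\|\mu\|_{-s}^2\lesssim M$, this shows that

$$\forall r\geqslant1,\quad\int_{\langle\omega\rangle\geqslant r}\langle\omega\rangle^{-2s}|\hat\mu(\omega)|^2d\omega\lesssim M/r .$$

We have $\langle\omega\rangle^s|\hat\zeta(h\omega)|\lesssim\min(\langle\omega\rangle,h^{-1})^s$. Summing over dyadic shells and using $2s>1$, we obtain

$$\|\mu*\zeta_h\|_0^2\lesssim M\sum_{k\geqslant0}2^{-k}\min(2^k,h^{-1})^{2s}\lesssim h^{1-2s}M .$$

The same bound on $\hat\zeta$, combined with (6), gives $\|(\mu_{h,0}-\mu)*\zeta_h\|_0^2\lesssim h^{1-2s}M$. Thus $h^{2s}\|v\|_0^2\lesssim hM$, and (2) follows from Lemma 4.1.

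**Step 4: Intermediate smoothness.** Now let $f\in H^{s+t}(\Omega)$. Write $Ef=\sum_{k\geqslant0}F_k$, where $F_k$ keeps the frequencies $2^k\leqslant\langle\omega\rangle<2^{k+1}$, and set $b_k=\|F_k\|_s$. Then $\|F_k\|_{s+1}\leqslant2^{k+1}b_k$ and $\sum_k4^{kt}b_k^2\lesssim\|f\|_{H^{s+t}(\Omega)}^2$. The map $f\mapsto J_f(\lambda)^{1/2}$ is a norm dominated by $\|\cdot\|_{\mathcal H}$. Applying (2) to each $F_k|_\Omega$ therefore yields

$$J_f(h^{2s})^{1/2}\lesssim\sum_{k\geqslant0}\min(1,2^kh)^{1/2}\,b_k. \tag{7}$$

For $t>0$, the Cauchy–Schwarz inequality gives

$$J_f(h^{2s})\lesssim\|f\|_{H^{s+t}(\Omega)}^2\sum_{k\geqslant0}4^{-kt}\min(1,2^kh),$$

and evaluating the sum proves (3). The case $t=0$ is immediate. ∎

### Properties of the boundary form

**Lemma B.2 (Vanishing of the boundary form).** *For each $D$ and all $f,g\in H^{s+1}(\Omega)$,*

$$|B_D(f,g)|\lesssim\|f\|_{\mathcal H}\|g\|_{H^{s+1}(\Omega)}+\|f\|_{H^{s+1}(\Omega)}\|g\|_{\mathcal H}. \tag{8}$$

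*Moreover, $\mathcal H^{1+1/s}$ is continuously embedded in $H^{s+1}(\Omega)$, and $B_D(f,\cdot)=0$ for all $f\in\mathcal H^{1+1/s}$.*

*Proof.* Inequality (8) is immediate from the definition. Fix $v\in C_c^\infty(\Omega)$. For all $w\in C_c^\infty(\Omega)$,

$$\langle w,DKv\rangle=R_D(v,w)-\langle D^\top v,Kw\rangle. \tag{9}$$

The right-hand side is at most $C\|v\|_{1-s}\|w\|_{-s}$ in absolute value. By (F2), $DKv\in H^s(\Omega)$, with norm at most $C\|v\|_{1-s}$. Taking $D=\partial_j$ and using (F1), we get $\|Kv\|_{H^{s+1}(\Omega)}\lesssim\|v\|_{1-s}$.

By density, (9) holds for all $w\in\widetilde H^{-s}$. With $w=\mu_g$, it reads

$$\langle g,DKv\rangle_{\mathcal H}=R_D(v,\mu_g)-\langle Kv,Dg\rangle_{\mathcal H},$$

that is, $B_D(Kv,g)=0$. Both conclusions extend by density to all $v\in\widetilde H^{1-s}$. Lemma 4.1, applied with $t=1\leqslant s$, completes the proof. ∎

### Proof of Theorem 4.5

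**Step 1: The compatible case.** Suppose that $B_{\partial_j}(f,\cdot)=0$ for all $j$. Then, for all $g\in H^{s+1}(\Omega)$,

$$|\langle\mu_f,\partial_jg\rangle|=\big|R_{\partial_j}(\mu_f,\mu_g)-\langle\partial_jf,g\rangle_{\mathcal H}\big|\lesssim\|f\|_{H^{s+1}(\Omega)}\|g\|_{H^s(\Omega)} .$$

Taking for $g$ the restriction of an arbitrary function of $C_c^\infty(\mathbb R^d)$, we see that $\partial_j\mu_f\in H^{-s}(\mathbb R^d)$ for all $j$. Hence $\mu_f\in H^{1-s}(\mathbb R^d)$. As $\mu_f$ is supported in $\bar\Omega$, (F2) gives $\mu_f\in\widetilde H^{1-s}$. Statement (i) follows from Lemmas 4.1 and B.2.

**Step 2: Spectral truncations.** Let $f\in H^{s+1}(\Omega)$ be arbitrary. In Steps 2 and 3, constants may depend on the functions involved. By (2) and (5), $\nu_f([0,\tau])\lesssim\tau^\gamma$ for all $\tau>0$. Consequently,

$$\|f_{>\lambda}\|_{\mathcal H^{1+1/s}}^2=\int_{(\lambda,\infty)}a^{-2\gamma}d\nu_f(a)\leqslant2\gamma\int_\lambda^\infty\tau^{-2\gamma-1}\nu_f([0,\tau])\,d\tau\lesssim\lambda^{-\gamma}.$$

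Writing $f_{\leqslant\lambda}=f-f_{>\lambda}$ and using Lemma B.2, we obtain, for $0<\lambda\leqslant1$,

$$\|f_{\leqslant\lambda}\|_{\mathcal H}\lesssim\lambda^{\gamma/2},\qquad\|f_{\leqslant\lambda}\|_{H^{s+1}(\Omega)}\lesssim\lambda^{-\gamma/2}. \tag{10}$$

**Step 3: The incompatible case.** Suppose that $B_{\partial_j}(f,g)\neq0$ for some $j$ and $g$. Let $\lambda,\delta\in(0,1]$. The functions $f_{>\lambda}$ and $g_{>\delta\lambda}$ belong to $\mathcal H^{1+1/s}$. By Lemma B.2 and the symmetry of the form,

$$B_{\partial_j}(f,g)=B_{\partial_j}(f_{\leqslant\lambda},g_{\leqslant\delta\lambda}).$$

Inequalities (8) and (10) then give

$$|B_{\partial_j}(f,g)|\leqslant C(\delta\lambda)^{-\gamma/2}\|f_{\leqslant\lambda}\|_{\mathcal H}+C\delta^{\gamma/2},$$

where $C$ depends neither on $\lambda$ nor on $\delta$. Fix $\delta$ so small that the last term is at most half of the left-hand side. We conclude that

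$$\forall\lambda\in(0,1],\quad\|f_{\leqslant\lambda}\|_{\mathcal H}^2\gtrsim\lambda^\gamma. \tag{11}$$

Together with (2) and (5), this proves $J_f(\lambda)\asymp\lambda^\gamma$. If $f$ belonged to $\mathcal H^{1+\gamma}$, we would have $\lambda^{-\gamma}\|f_{\leqslant\lambda}\|_{\mathcal H}^2\leqslant\|f_{\leqslant\lambda}\|_{\mathcal H^{1+\gamma}}^2\to0$, contradicting (11). This proves (ii).

**Step 4: Existence of incompatible functions.** The compatible functions form a closed subspace by (8). For $f(x)=e^{\alpha x_1}$,

$$B_{\partial_1}(f,f)=2\alpha\|f\|_{\mathcal H}^2-R_{\partial_1}(\mu_f,\mu_f)\geqslant(2\alpha-C)\|f\|_{\mathcal H}^2,$$

where $C$ does not depend on $\alpha$. This is positive for large $\alpha$. ∎

### Proof of Theorem 4.6

The case $\theta\leqslant1$ is (F3), and the case $\theta\geqslant1+\gamma$ follows from Theorem 4.5. Let $\theta=1+t/s$ with $0<t<1/2$. Interpolating between $\mathcal H=H^s(\Omega)$ and the embedding of Lemma B.2 gives $\mathcal H^\theta\hookrightarrow H^{s+t}(\Omega)$.

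Conversely, let $f\in H^{s+t}(\Omega)$. By (7), for every integer $l\geqslant0$,

$$2^{lt}J_f(2^{-2sl})^{1/2}\lesssim\sum_{k\geqslant0}c_{l-k}\,2^{kt}b_k,\qquad c_i=2^{it}\min(1,2^{-i/2}).$$

The sequence $(c_i)_{i\in\mathbb Z}$ is summable because $0<t<1/2$. By (5) and Young's convolution inequality,

$$\|f\|_{\mathcal H^\theta}^2=\int a^{-t/s}d\nu_f(a)\lesssim\|f\|_{\mathcal H}^2+\sum_{l\geqslant0}4^{lt}J_f(2^{-2sl})\lesssim\|f\|_{H^{s+t}(\Omega)}^2 .$$

This is the reverse embedding. ∎

## Appendix C. Proofs of Section 5

### Bias–variance decomposition

Let $f=f^\star\in\mathcal H$. Define $S:\mathcal H\to\mathbb R^n$ by $Su=n^{-1/2}(u(X_i))_i$, and let $T_n=S^*S$. Let $(\hat a_j,\mathbf u_j)_{j\leqslant n}$ be the eigenvalues, in nonincreasing order, and orthonormal eigenvectors of $SS^*=\mathbb K/n$. The functions $\psi_j=\hat a_j^{-1/2}S^*\mathbf u_j$ are orthonormal in $\mathcal H$ and satisfy $T_n\psi_j=\hat a_j\psi_j$. We have

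$$\hat f_\rho=\rho(T_n)f+\sum_{j=1}^n\frac{\rho(\hat a_j)}{\sqrt{n\hat a_j}}\,\xi_j\psi_j,$$

where $\xi_j=\mathbf u_j^\top(\varepsilon_1,\dots,\varepsilon_n)^\top$. Given the design, the $\xi_j$ are independent $\mathcal N(0,\sigma^2)$ variables. With $g=f-\rho(T_n)f$, the conditional risk is therefore

$$\langle g,Tg\rangle_{\mathcal H}+\frac{\sigma^2}n\sum_{j=1}^n\frac{\rho(\hat a_j)^2}{\hat a_j}\langle\psi_j,T\psi_j\rangle_{\mathcal H}. \tag{12}$$

Since $s>d/2$, we can fix $b$ such that $2s/(2s+d)<b<s/d$. Set $\lambda_0=n^{-b}$, and consider the event

$$\mathcal E=\big\{-\tfrac12(T+\lambda_0)\preceq T_n-T\preceq\tfrac12(T+\lambda_0)\big\}.$$

Let $z_i=(T+\lambda_0)^{-1/2}K(\cdot,X_i)$. The operator $(T+\lambda_0)^{-1/2}(T_n-T)(T+\lambda_0)^{-1/2}$ is the centered average of the $z_i\otimes z_i$, whose Hilbert–Schmidt norms are $O(\lambda_0^{-d\gamma})$ by (4). For $n$ independent centered variables of norm at most $A$ in a Hilbert space, the average has norm larger than $r$ with probability at most $2e^{-nr^2/(2A^2)}$ (Pinelis, 1994, Theorem 3.5). Hence

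$$\mathbb P(\mathcal E^c)\leqslant2\exp(-c\,n^{1-bd/s}). \tag{13}$$

Let $\hat\nu$ be the spectral measure of $f$ with respect to $T_n$, including its atom at $0$, and let $\hat J(\lambda)=\int\lambda(a+\lambda)^{-1}d\hat\nu(a)$. Inversion reverses the operator order. So, on $\mathcal E$ and for all $\lambda\geqslant\lambda_0$,

$$\tfrac12(T+\lambda)\preceq T_n+\lambda\preceq\tfrac32(T+\lambda),\qquad\tfrac23J_f(\lambda)\leqslant\hat J(\lambda)\leqslant2J_f(\lambda). \tag{14}$$

### Two risk bounds

**Lemma C.1 (Upper bound on the risk).** *If $\rho$ is standard at level $\lambda\in[\lambda_0,1]$, then*

$$\mathscr R_n(\rho,f)\lesssim\lambda J_f(\lambda)+\frac{\lambda^{-d\gamma}+\|f\|_{\mathcal H}^2}{n}.$$

*Proof.* On $\mathcal E$, the first term of (12) is at most

$$2\int(a+\lambda)(1-\rho(a))^2d\hat\nu(a)\leqslant8\lambda\hat J(\lambda)\leqslant16\lambda J_f(\lambda).$$

Since $\rho(a)^2/a\leqslant4/(a+\lambda)$, the second term is at most

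$$\frac{4\sigma^2}n\operatorname{tr}\big(T(T_n+\lambda)^{-1}\big)\leqslant\frac{8\sigma^2}n\mathscr N(\lambda).$$

On $\mathcal E^c$, the quantity (12) is at most $a_1(\|f\|_{\mathcal H}^2+4\sigma^2/\lambda_0)$. We conclude with (F5) and (13). ∎

**Lemma C.2 (Lower bound on the risk).** *Let $c_1,C_1>0$. There are constants $c,A'>0$ such that the following holds for $n$ large enough. Suppose that $f\in\mathcal H$, $N>0$, and $\lambda\in[A'\lambda_0,1/A']$ satisfy*

$$J_f(\lambda)\geqslant c_1N\lambda^\gamma\qquad\text{and}\qquad\forall\tau>0,\quad J_f(\tau)\leqslant C_1N\tau^\gamma .$$

*Then both $\inf_\rho\mathscr R_n(\rho,f)$ and $\mathbb E\inf_\rho|S(\hat f_\rho-f)|^2$ are at least $c\min(N\lambda^{1+\gamma},\lambda^{-d\gamma}/n)$.*

*Proof.* By (13), it is enough to prove these bounds conditionally on a design in $\mathcal E$.

**Step 1: Spectral mass near $\lambda$.** By (14), $\hat\nu([0,\tau])\leqslant4C_1N\tau^\gamma$ for $\tau\geqslant\lambda_0$, and $\hat J(\lambda)\geqslant\frac23c_1N\lambda^\gamma$. Let $1<A\leqslant A'$. The contribution of $[0,\lambda/A)$ to $\hat J(\lambda)$ is at most $4C_1A^{-\gamma}N\lambda^\gamma$. Since $\gamma\leqslant1/2$, the contribution of $(A\lambda,\infty)$ is at most

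$$\lambda\int_{A\lambda}^\infty\tau^{-2}\,\hat\nu([0,\tau])\,d\tau\leqslant8C_1A^{\gamma-1}N\lambda^\gamma .$$

We can thus fix $A$, depending only on $C_1/c_1$ and $\gamma$, so that

$$\hat\nu([\lambda/A,A\lambda])\geqslant c_1N\lambda^\gamma/3. \tag{15}$$

Moreover, the Courant–Fischer theorem gives $\hat a_j\geqslant(a_j-\lambda_0)/2$, with $\hat a_j=0$ for $j>n$. By (F5), for $A'$ large enough,

$$\#\{j:\hat a_j>A\lambda\}\geqslant\#\{j:a_j>3A\lambda\}\gtrsim\lambda^{-d\gamma}. \tag{16}$$

**Step 2: The risk.** On $\mathcal E$, we have $T\succeq\frac23(T_n-\lambda_0/2)$. Suppose first that $\rho(A\lambda)>1/2$. For $\hat a_j>A\lambda$, we then have $\rho(\hat a_j)>1/2$ and $\langle\psi_j,T\psi_j\rangle_{\mathcal H}\geqslant\hat a_j/3$. By (16), the second term of (12) is at least of order $\lambda^{-d\gamma}/n$.

Suppose now that $\rho(A\lambda)\leqslant1/2$. We have

$$\langle g,Tg\rangle_{\mathcal H}\geqslant\frac23\int(a-\lambda_0/2)(1-\rho(a))^2d\hat\nu(a).$$

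The integrand is at least $\lambda/(8A)$ on $[\lambda/A,A\lambda]$, at least $-\lambda_0/2$ on $[0,\lambda_0/2]$, and nonnegative elsewhere. By (15), the integral is at least

$$\frac{c_1}{24A}N\lambda^{1+\gamma}-2C_1N\lambda_0^{1+\gamma},$$

which is of order $N\lambda^{1+\gamma}$ for $A'$ large enough. This proves the first bound.

**Step 3: The in-sample loss.** Let $y_j=\hat a_j^{1/2}\langle f,\psi_j\rangle_{\mathcal H}$. Changing the signs of the $\mathbf u_j$ if needed, we may assume that $y_j\geqslant0$. We have

$$|S(\hat f_\rho-f)|^2=\sum_{j=1}^n\big(\rho(\hat a_j)\xi_j/\sqrt n-(1-\rho(\hat a_j))y_j\big)^2 .$$

When $\xi_j<0$, the two terms inside the square do not cancel. Distinguishing the same two cases as in Step 2, we obtain $\inf_\rho|S(\hat f_\rho-f)|^2\geqslant\frac14\min(U,W)$, where

$$U=\frac1n\sum_{\hat a_j>A\lambda}\xi_j^2\,\mathbf 1_{\xi_j<0},\qquad W=\sum_{\hat a_j\leqslant A\lambda}y_j^2\,\mathbf 1_{\xi_j<0}.$$

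Given the design, $U$ and $W$ are independent. By symmetry of the signs and (15), with probability at least $1/2$,

$$W\geqslant\frac12\int_{[0,A\lambda]}a\,d\hat\nu(a)\geqslant\frac{c_1}{6A}N\lambda^{1+\gamma}.$$

By the Paley–Zygmund inequality, a chi-squared variable exceeds half its mean with probability at least $1/12$. The signs of the $\xi_j$ are independent of their moduli. Hence, by the same symmetry and (16), $U\gtrsim\lambda^{-d\gamma}/n$ with probability at least $1/24$. Both events occur with probability at least $1/48$, which proves the second bound. ∎

### Proof of Theorem 5.1

Let $\lambda=n^{-2s/(2s+1+d)}$. Then $\lambda\to0$, $\lambda/\lambda_0\to\infty$, and

$$\lambda^{1+\gamma}=\lambda^{-d\gamma}/n=n^{-(2s+1)/(2s+1+d)}.$$

The upper bound follows from (2) and Lemma C.1. The two lower bounds follow from (2), Theorem 4.5(ii), and Lemma C.2 with $N=1$. ∎

### Proof of Theorem 5.2

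**Step 1: Upper bounds.** In the three cases of (1), take respectively

$$\lambda=n^{-2s/(2\beta+d)},\qquad\lambda=(n\log n)^{-2s/(2s+1+d)},\qquad\lambda=n^{-2s/(2s+1+d)}.$$

In each case $\lambda/\lambda_0\to\infty$. The result follows from Lemma C.1 and (3), applied with $t=\beta-s$ and $h=\lambda^\gamma$.

**Step 2: Lower bounds away from the threshold.** For $\beta<s+1/2$, the bound is the classical minimax lower bound (Stone, 1982). For $\beta>s+1/2$, apply Theorem 5.1 to an incompatible exponential, normalized in $H^\beta(\Omega)$.

**Step 3: Lower bound at the threshold.** Fix an incompatible $f\in C^\infty(\bar\Omega)$. Let $\lambda=(n\log n)^{-2s/(2s+1+d)}$ and $N=\lfloor\log_2\lambda^{-\gamma}\rfloor$. Then $N\asymp\log n$ and $\lambda\leqslant2^{-2sN}$. Define

$$f^{(N)}=N^{-1/2}\sum_{k=1}^Nf_{\leqslant2^{-2sk}} .$$

We first check that $f^{(N)}$ is bounded in $H^{s+1/2}(\Omega)$. Let $G_k=Ef_{\leqslant2^{-2sk}}$. By (10), $\|G_k\|_s\lesssim2^{-k/2}$ and $\|G_k\|_{s+1}\lesssim2^{k/2}$. For $k\leqslant l$, the Cauchy–Schwarz inequality gives

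$$|\langle G_k,G_l\rangle_{s+1/2}|\leqslant\|G_k\|_{s+1}\|G_l\|_s\lesssim2^{-(l-k)/2}.$$

Summing over $k$ and $l$, we get $\|\sum_kG_k\|_{s+1/2}^2\lesssim N$. Thus $\|f^{(N)}\|_{H^{s+1/2}(\Omega)}\leqslant C$, where $C$ does not depend on $N$.

Next, the coefficient of $f^{(N)}$ on $\varphi_j$ is that of $f$ multiplied by a factor in $[0,\sqrt N]$, and this factor equals $\sqrt N$ when $a_j\leqslant\lambda$. By (2), (5), and (11),

$$J_{f^{(N)}}(\tau)\leqslant NJ_f(\tau)\lesssim N\tau^\gamma\quad\text{for all }\tau>0,\qquad J_{f^{(N)}}(\lambda)\geqslant\frac N2\|f_{\leqslant\lambda}\|_{\mathcal H}^2\gtrsim N\lambda^\gamma .$$

By Lemma C.2, the risk of every filter at the target $f^{(N)}/C$ is at least of order

$$\min(N\lambda^{1+\gamma},\lambda^{-d\gamma}/n)\asymp n^{-(2s+1)/(2s+1+d)}(\log n)^{d/(2s+1+d)} .$$

This completes the proof. ∎

## Appendix D. Proofs of Section 6

**Lemma D.1 (Symmetries and incompatibility).** *Let Assumption 3.1 hold, and let $D=V\cdot\nabla+q$ satisfy $(D_x+D_y)K=0$ on $\Omega\times\Omega$ in the sense of distributions. Let $f\in H^{s+1}(\Omega)$ be nonzero, with $Df=\alpha f$ for some $\alpha\in\mathbb R$. Suppose that $\alpha\neq0$, or that $V\cdot\nabla\phi=1$ for some $\phi\in C^\infty(\mathbb R^d)$. Then $f$ is incompatible.*

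*Proof.* The hypothesis on $K$ means that $R_D=0$. If $\alpha\neq0$, then $B_D(f,f)=2\alpha\|f\|_{\mathcal H}^2\neq0$. If $\alpha=0$, then $D(\phi f)=f$, and so $B_D(f,\phi f)=\|f\|_{\mathcal H}^2\neq0$. In both cases, Theorem 4.5(i) shows that $f$ is not compatible. ∎

### Proof of Proposition 6.1

The RKHS of $K$ on $\mathbb R^d$ has squared norm $(2\pi)^{-d}\int|\hat u|^2/m$. Restricting to $\Omega$ gives Assumption 3.1(i). To prove (ii), write

$$\langle\operatorname{div}(vV),Kv\rangle=(2\pi)^{-2d}\iint i\,\hat V(\omega-\omega')\cdot\omega\,m(\omega)\;\hat v(\omega')\,\overline{\hat v(\omega)}\,d\omega\,d\omega' .$$

This number is real. Averaging it with its conjugate, in which we exchange $\omega$ and $\omega'$, replaces $\omega m(\omega)$ by $\frac12(\omega m(\omega)-\omega'm(\omega'))$. The Jacobian of $\omega\mapsto\omega m(\omega)$ is $O(\langle\omega\rangle^{-2s})$. By the mean value inequality and Peetre's inequality,

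$$|\omega m(\omega)-\omega'm(\omega')|\lesssim\langle\omega-\omega'\rangle^{2s+1}\langle\omega\rangle^{-s}\langle\omega'\rangle^{-s}.$$

Since $\langle\cdot\rangle^{2s+1}|\hat V|$ is integrable, Young's convolution inequality gives (ii).

Finally, $(D_x+D_y)K=0$ for every $D=e\cdot\nabla$ with constant $e$. For $e^{w\cdot x}$ with $w\neq0$, apply Lemma D.1 with $D=w\cdot\nabla$ and $\alpha=|w|^2$. In the other cases, apply it with $D=e\cdot\nabla$, $\alpha=0$, and $\phi(x)=e\cdot x$. ∎

### Proof of Proposition 6.2

**Step 1: The RKHS.** For $L\geqslant2$, the RKHS of $(u,u')\mapsto\Theta_L(u\cdot u')$ on the sphere $\mathbb S^d$ is $H^{(d+1)/2}(\mathbb S^d)$, with an equivalent norm (Bietti and Bach, 2021; Chen and Xu, 2021; Haas et al., 2023). The map $P(x)=\tilde x/|\tilde x|$ is a diffeomorphism from $\mathbb R^d$ onto an open hemisphere, and $|\tilde x|$ is smooth and positive. Assumption 3.1(i) follows, with $s=(d+1)/2$.

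**Step 2: The diagonal singularity.** As in Velikanov and Yarotsky (2021), we use the form of the singularity of $K$ at $x=y$. We have $k_0(\cos\vartheta)=1-\vartheta/\pi$, and the derivative of $\vartheta\mapsto k_1(\cos\vartheta)$ is $-(1-\vartheta/\pi)\sin\vartheta$. Hence $1-k_1(\cos\vartheta)=\vartheta^2r(\vartheta)\leqslant1$, where $r$ is smooth and positive on $[0,\pi]$. It follows that

$$\arccos k_1(\cos\vartheta)=2\arcsin\big(\vartheta\sqrt{r(\vartheta)/2}\big)$$

is smooth on $[0,\pi]$. By induction on the depth, so is $\vartheta\mapsto\Theta_L(\cos\vartheta)$.

Next, $\vartheta(x,x-z)=2\arcsin(\sqrt{Q(x,z)}/2)$, where $Q(x,z)=|P(x)-P(x-z)|^2$. On bounded sets, $Q$ is smooth, stays away from $4$, and satisfies $Q\asymp|z|^2$ and $|\partial_x^k\partial_z^lQ|\lesssim|z|^{2-|l|}$ for all multi-indices $k$ and $l$. By the chain rule, for $z\neq0$,

$$\big|\partial_x^k\partial_z^l\big[\Theta_L(\cos\vartheta(x,x-z))-\Theta_L(1)\big]\big|\lesssim|z|^{1-|l|}. \tag{17}$$

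**Step 3: The commutator bound.** Let $\chi\in C_c^\infty(\mathbb R^d)$ be equal to $|\tilde x|$ on $\Omega$. Let $\mathcal A$ be the operator on $\mathbb R^d$ with kernel $A(x,y)=\chi(x)\chi(y)\Theta_L(\cos\vartheta(x,y))$. Its symbol is

$$\mathfrak a(x,\omega)=\int A(x,x-z)e^{-i\omega\cdot z}dz .$$

The term $\chi(x)\chi(x-z)\Theta_L(1)$ contributes a rapidly decreasing symbol. For the remainder, we differentiate under the integral and split it smoothly at $|z|=1/|\omega|$. We bound the inner part directly and integrate by parts repeatedly in the outer part. By (17), this gives

$$|\partial_x^k\partial_\omega^l\mathfrak a(x,\omega)|\lesssim\langle\omega\rangle^{-d-1-|l|}.$$

Thus $\mathcal A$ is a pseudodifferential operator of order $-2s$. Its commutator with $V\cdot\nabla$ also has order $-2s$, and operators of this order are bounded from $H^{-s}(\mathbb R^d)$ to $H^s(\mathbb R^d)$ (Hörmander, 1985, Section 18.1). Since $\mathcal A$ is symmetric, for $v\in C_c^\infty(\Omega)$,

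$$2\langle\operatorname{div}(vV),Kv\rangle=\langle v,[\mathcal A,V\cdot\nabla]v\rangle+\langle(\operatorname{div}V)v,\mathcal Av\rangle .$$

This proves Assumption 3.1(ii).

**Step 4: Linear targets.** Let $f(x)=w\cdot x$ with $w\neq0$, and let $e$ be a unit vector orthogonal to $w$. The kernel $K$ is the restriction to $\mathbb R^d\times\{1\}$ of a kernel on $\mathbb R^{d+1}$ that is rotation invariant and $1$-homogeneous in each variable. By Euler's identity, the generator of the rotations in the plane spanned by $(e,0)$ and $(0,1)$ acts on such restrictions as

$$D=\big(e+(e\cdot x)x\big)\cdot\nabla-e\cdot x .$$

Hence $(D_x+D_y)K=0$ off the diagonal. Since $K$ is Lipschitz, this also holds in the sense of distributions. Finally, $Df=e\cdot w=0$, and $\phi(x)=\arctan(e\cdot x)$ satisfies $(e+(e\cdot x)x)\cdot\nabla\phi=1$. We conclude with Lemma D.1. ∎
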